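# A Cyclical Schedule Can Replace Feedback in Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclical stochastic gradient MCMC aims to sample a multimodal posterior by varying only the stepsize and the temperature, on a timetable fixed in advance. Later work found that cyclical tempering can weight the modes incorrectly, and that annealing can need exponential time. We prove that a suitable timetable succeeds. For any fixed nonzero momentum, stochastic gradient Hamiltonian Monte Carlo (SGHMC) with a standard confining penalty can simulate, with polynomial overhead, any Langevin sampler steered by a finite-state controller that observes the potential. Consequently, in fixed dimension, one periodic schedule samples every smooth target of a given scale, with a period polynomial in the smoothness constant and hence in the possible barrier height. Another samples Gaussian mixtures with a common covariance, with a period polynomial in the dimension. Each cycle returns a nearly independent sample that is accurate in total variation. The chain uses only minibatch gradients, with no function values, Metropolis steps, importance weights or adaptation.

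## 1 Introduction

A sampler for a multimodal posterior has to find the modes and give each one its correct mass. Langevin dynamics does both eventually, but the time required is exponential in the height of the barriers between modes. Zhang et al. (2020) proposed a simple remedy: keep the stochastic gradient MCMC (SG-MCMC) update, and vary its stepsize and temperature periodically. Their method works well in experiments. Their Wasserstein bound, however, inherits the possibly exponential constants of Raginsky et al. (2017).

Subsequent theory points to two difficulties.

(*i*) *Known schedules fail.* Wang et al. (2024) show that cyclical tempering can recover the shape of each mode, while their simulations give the wrong weights. Chehab et al. (2024) prove exponential lower bounds for geometrically tempered Langevin dynamics. McBride et al. (2026) argue that slow transport between modes is a structural limitation of diffusion-based samplers, among which they list SGHMC. Ozgul et al. (2026) do obtain polynomial bounds from a decaying stepsize, but for the optimization of block-separable functions.

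(*ii*) *Known remedies use feedback.* Simulated tempering uses the potential to accept or reject temperature changes (Ge et al., 2018). Annealed importance sampling uses it to weight trajectories (Agarwal et al., 2026; Son, 2026). The general sampler of He and Zhang (2025) first estimates the minimum of the potential and then modifies the target.

This leaves open the question behind cyclical SG-MCMC: can a schedule that never looks at the chain or the target produce correct mode weights in polynomial time?

In this paper we show that it can, if the chain has momentum and is confined by a penalty. Our main theorem converts a Langevin sampler with feedback into a periodic sequence of stepsizes and temperatures for SGHMC. It has two consequences:

1. There is a schedule for all smooth targets. Its period matches the query lower bound for arbitrary adaptive algorithms, up to polynomial factors and the constant in the exponent.
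2. There is a schedule for Gaussian mixtures with a common covariance, whose period is polynomial in the dimension.

To our knowledge, no polynomial guarantee was known for a scheduled chain even over the class of smooth one-dimensional double wells.

The schedules are explicit. They are very different from the cosine schedule, and our polynomial bounds have large degree. The result concerns what scheduling can achieve, and we do not propose these schedules for practical use.

## 2 Preliminaries: SGHMC with a Schedule, Langevin with Feedback

The target is $\Pi\propto e^{-U}$ on $\mathbb R^d$. We write $g_k$ for the minibatch gradient at iteration $k$, and $\xi_k$ for independent standard Gaussian vectors.

**Assumption 1.** The random vector fields $g_k$ are i.i.d., independent of the $\xi_k$, and satisfy $\mathbb E g_k=\nabla U$. For some $L\ge1$, almost surely $g_k$ is $L$-Lipschitz and $|g_k(0)|\le L$.

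The gradient noise need not be small, and exact gradients are allowed.

**SGHMC.** Fix a friction $\eta\in(0,1)$, and let $\mu=1-\eta$ be the momentum. A *schedule* is a deterministic sequence of stepsizes $\alpha_k\ge0$ and temperatures $T_k\ge0$. With a confining penalty $\Phi$, the update of Chen et al. (2014) is

$$
v_k=\mu v_{k-1}-\alpha_k\big(g_k+\nabla\Phi\big)(\theta_{k-1})+\sigma_k\xi_k,\qquad \theta_k=\theta_{k-1}+v_k,\qquad \sigma_k=\sqrt{2\eta\alpha_kT_k}. \tag{1}
$$

Except in Theorem 4, $\Phi$ is the *wall*

$$\Phi(\theta)=\tfrac{\Gamma}{2}\,(|\theta|-\rho)_+^2 .$$

This is the usual squared-distance penalty for a ball (Gürbüzbalaban et al., 2022), and it vanishes inside the ball. We say that the chain is *at rest* if $|v|\le1/\Gamma$. Throughout, polynomial bounds may depend on $\eta$.

**Feedback samplers.** The chains to be simulated choose their parameters in response to what they observe.

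**Definition 1.** A *feedback sampler of size $B$* runs for $n\le B$ steps and has a set $Q$ of at most $B$ memory states. Each $q\in Q$ has coefficients $a_q,b_q\in[0,B]$ and $c_q\in[1/B,B]$. Starting from $x_0=0$ and a fixed $q_0$, step $t$ is

$$
x_t=a_qx_{t-1}-b_q\,g_t(x_{t-1})+c_q\xi_t,\qquad q_t\sim F\big(q,\ |x_t|,\ U(x_t)-U(0)\big),\qquad q=q_{t-1}. \tag{2}
$$

Here $F(q,r,w)$ is a probability distribution on $Q$, and is $B$-Lipschitz in $(r,w)$ in total variation. The output is $x_n$.

Rejection sampling with Gaussian proposals is an example. So is simulated tempering with Langevin steps and given level weights.

## 3 Cyclical SGHMC with a Compiled Schedule

Like the method of Zhang et al. (2020), each of our cycles has an exploration stage followed by a sampling stage. This section describes them informally. The parameters are given in Appendices A and B.

**Related work in optimization.** Non-monotone stepsizes are known to accelerate gradient methods (Goujaud et al., 2021; Altschuler and Parrilo, 2025). Gradient descent is also known to simulate computations encoded in the data or in the network (Chatziafratis et al., 2019; Abbe and Sandon, 2020). Here the computation is encoded in the schedule, and the loss is unknown. Our use of composed hinge functions is related to the universality of residual networks with one hidden neuron per layer (Lin and Jegelka, 2018).

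### 3.1 Exploration

Between operations, the chain rests outside the ball at a point $(\rho+z)u$, where $u$ is a unit vector. We call $z$ the *depth*. The vector $u$ records the direction of the simulated point $x_t$. The depth records a *label*, which contains the memory state and the rounded norm of $x_t$. Three observations allow a fixed schedule to act on this representation.

(*i*) *The wall can update labels.* With stepsizes of order $1/\Gamma$, the unknown gradient is negligible. The wall then acts on the depth by piecewise linear maps, and their compositions realize any lookup table.

(*ii*) *Momentum carries a gradient out of the ball.* A suitable step sends the chain through the ball, so that one iterate falls at a chosen point $su$. The gradient there changes the velocity, and hence the place where the chain stops on the other side.

(*iii*) *Labels can take turns.* The schedule does not know the current label, so it reserves a time slot for each possible one. In all the other slots, the chain returns almost exactly to where it was.

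Together these simulate a Langevin step whose coefficients depend on the label. They also let the label accumulate directional derivatives along the segment from $0$ to $x_t$, which gives $U(x_t)-U(0)$.

### 3.2 Sampling

After the last simulated step, the wall sends the chain to the point it represents, and friction stops it there. A small amount of noise then removes the rounding.

> **Algorithm 1 (one cycle).** Each operation is a predetermined stretch of iterations of (1).
>
> 1. Use noise to leave the ball, and set the initial label.
> 2. For $t=1,\dots,n$: simulate the update of $x_t$, measure $U(x_t)-U(0)$, and update the memory.
> 3. Return to the ball, add a little noise, and record $\theta$.

**Connection to tempering.** The negative results in Section 1 concern chains that follow a diffusion or a path of tempered targets. Algorithm 1 does neither. It flies over barriers, and the depth of each mode reaches the label through a line integral of the gradient.

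## 4 Theoretical Analysis

Throughout, $0<\varepsilon\le1/2$.

**Simulation of feedback.** Our main result makes Section 3 precise.

**Theorem 1.** *Fix a feedback sampler of size $B\ge\max(d,L,1/\varepsilon)$, and let $\rho=B+1$. There are $\Gamma,K\le\mathrm{poly}(B)$ and a $K$-periodic schedule with entries at most $\mathrm{poly}(B)$, depending only on the sampler, $B$ and $\eta$, with the following property.*

*Suppose that Assumption 1 holds and that $\mathbb P(\max_t|x_t|>B)\le\varepsilon$. Start (1) at rest anywhere in the ball of radius $\rho$. Then:*

1. *The laws of $\theta_K$ and $x_n$ are within $2\varepsilon$ in total variation.*
2. *With probability at least $1-2\varepsilon$, all iterates of the cycle have norm at most $\mathrm{poly}(B)$, and the chain ends at rest in the ball.*

*Consequently, for every $M$, the law of $(\theta_K,\theta_{2K},\dots,\theta_{MK})$ is within $4M\varepsilon$ of that of $M$ independent copies of $x_n$.*

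**Multimodal sampling.** We say that a wall and a $K$-periodic schedule *sample $\Pi$ to accuracy $\delta$* if, starting from $\theta_0=v_0=0$,

$$\mathrm{TV}\big(\mathrm{Law}(\theta_K,\dots,\theta_{MK}),\ \Pi^{\otimes M}\big)\le M\delta\qquad\text{for all }M.$$

**Theorem 2.** *For all $d,L,R\ge1$ there are a wall and a schedule, depending only on $(d,L,R,\varepsilon,\eta)$, with period*

$$K\le \mathrm{poly}(d,L,R,1/\varepsilon)\cdot\big(2+LR^2/d\big)^{O(d)},$$

*that sample to accuracy $8\varepsilon$ every target satisfying Assumption 1 and $\Pi(|\theta|>R)\le\varepsilon$.*

**Theorem 3.** *For all $d,L\ge1$ there are a wall and a schedule, depending only on $(d,L,\varepsilon,\eta)$, with period $K\le\mathrm{poly}(d,L,1/\varepsilon)$, that sample to accuracy $8\varepsilon$ every mixture*

$$\Pi=\sum_i w_i\,\mathcal N(z_i,\Sigma),\qquad w_i\ge 1/L,\quad |z_i|\le L,\quad L^{-1}I\preceq\Sigma\preceq LI,$$

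*whose stochastic gradients satisfy Assumption 1.*

**A smooth penalty.** The results do not rely on the stiffness or the kink of the wall.

**Theorem 4.** *For any $\gamma>0$, Theorems 1–3 also hold with $\Phi(\theta)=\gamma|\theta|^4/4$ in place of the wall. The bounds then depend polynomially on $\gamma+1/\gamma$ as well, and the bound on the norm of the iterates becomes $\exp(\mathrm{poly})$. The numbers $\rho$ and $\Gamma$ serve only to define "at rest in the ball".*

**Remark 1.** (*i*) Let $U=\beta V$ for a fixed smooth confining $V$ in fixed dimension. Then $L=O(\beta)$, so the period in Theorem 2 is polynomial in $\beta$. Langevin dynamics needs time $e^{\Omega(\beta)}$ to cross a barrier of $V$.

(*ii*) If $\Pi$ has second moment at most $m_2$, we may take $R^2=\max(1,m_2/\varepsilon)$. He and Zhang (2025, Theorem 3) show that, for $Lm_2\ge d\ge5$ and $\varepsilon<1/32$, every $\varepsilon$-accurate sampler for $L$-smooth targets with this moment bound needs $(Lm_2/(d\varepsilon))^{\Omega(d)}$ queries. This holds even for adaptive algorithms with exact values and gradients. The exponential factor in Theorem 2 is therefore necessary.

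(*iii*) Theorem 1 needs some penalty. With $\Phi=0$, exact gradients and a quadratic $U$, every iterate of (1) from a fixed start is Gaussian, whereas the output of a feedback sampler can be far from Gaussian.

## 5 Discussion

A fixed cyclical schedule can make SG-MCMC find the modes of a target and weight them correctly, without a cost exponential in the barrier height. Within the class of Definition 1, feedback saves at most a polynomial factor. The known failures of cyclical MCMC thus come from the particular schedules and dynamics studied. A superpolynomial lower bound for all schedules of penalized SGHMC would also have to hold for all feedback samplers.

Our construction uses momentum, a non-quadratic penalty, and occasional temperatures above one. We do not know whether Theorems 2 and 3 hold with zero momentum, with no penalty, or with $T_k\in\{0,1\}$. It also remains open whether the same mechanism can give schedules short enough for practice.

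## A Building Blocks

Let $N\ge\max(d,L,\rho,2)$. In this appendix $O(\cdot)$ hides a factor $\mathrm{poly}(N)$ that does not depend on $\Gamma$, and $\Gamma$ exceeds a sufficiently large $\mathrm{poly}(N)$. A lemma may be invoked with $N$ replaced by a fixed polynomial in $N$.

A *block* is a finite piece of schedule. Every block below has $O(\log\Gamma)$ iterations and entries $O(1)$. We specify noise through $\sigma_k$. This determines $T_k$, because $\alpha_k\ge1/\mathrm{poly}(N)$ whenever we use noise.

### A.1 Moves

Call $v_k-\mu v_{k-1}$ the *impulse* of iteration $k$. By (1), each iteration changes $\theta+\mu v/\eta$ by exactly its impulse divided by $\eta$.

A *move* consists of two iterations followed by $\lceil4\log\Gamma/\log(1/\mu)\rceil$ idle iterations with $\alpha=0$. Suppose that it starts at rest at $\theta$, and that its two impulses $I,I'$ have norm at most $\Gamma^2$. Then its second gradient is evaluated at $\theta+I+O(1/\Gamma)$, and it ends at rest at

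$$\theta+(I+I')/\eta+O(1/\Gamma). \tag{3}$$

Let $P(\theta)=(|\theta|-\rho)_+\,\theta/|\theta|$, so that $\nabla\Phi=\Gamma P$ and $P$ is 1-Lipschitz. A *wall move* has no noise and stepsizes $\omega/\Gamma$ and $\omega'/\Gamma$, where $\omega,\omega'\ge0$ are $O(1)$. Assumption 1 gives $|g_k(\theta)|\le L(1+|\theta|)$. So for $|\theta|\le\Gamma^{3/2}$, a wall move agrees up to $O((1+|\theta|)/\Gamma)$ with the *ideal map*

$$\theta\mapsto\theta-\big[\omega P(\theta)+\omega'P(\theta-\omega P(\theta))\big]/\eta .$$

We use two families of ideal maps. Let $z>0$ and $|u|=1$. For $t\le1$, the choice $\omega=\eta(1-t)$, $\omega'=0$ gives

$$(\rho+z)u\mapsto(\rho+tz)u. \tag{4}$$

For a knot $y>0$ and $\kappa\ge0$, take $\omega=1+2\rho/y$ and $\omega'=\kappa\eta y/(2\rho)$. The intermediate point is $(\rho-2\rho z/y)u$, where $P$ equals $-(2\rho/y)(z-y)_+u$. Hence

$$(\rho+z)u\mapsto-\big(\rho+\ell+\lambda(z-y)-\kappa(z-y)_+\big)u,\qquad \lambda=\frac{\mu+2\rho/y}{\eta},\quad \ell=\lambda y-2\rho=\frac{\mu(2\rho+y)}{\eta}. \tag{5}$$

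### A.2 Lookup tables

**Lemma 1.** *Let $f(z)=pz+c-\kappa(z-y)_+$, with $p\in[1/N,N]$, $|c|\le N$, $\kappa\in[0,N]$ and $y\in[1,N]$. Fix a sign. There is a noiseless block that takes the chain from rest at $(\rho+z)u$ to rest at $\pm(\rho+f(z))u+O(z/\Gamma)$, whenever $1\le z\le\Gamma^{5/4}$ and $f(z)\ge1$.*

*Proof.* Ideal maps fix the origin and are $O(1)$-Lipschitz. It therefore suffices to realize the map exactly by a composition of ideal maps whose length is an absolute constant. We follow the depth, which stays above $1/\mathrm{poly}(N)$.

*Dilations.* Equation (4) gives contractions. In (5), take the knot $y'$ below the depths in use, and take the hinge coefficient $\lambda-\ell/(y'+C)$, where $C\ge0$. This coefficient is nonnegative since $\ell<\lambda y'$. The new depth is

$$\frac{\ell}{y'+C}\,(z+C).$$

For $C=0$ this is a dilation by at least $2\rho\mu/(\eta y')$, which is as large as we wish for small $y'$. Following it by a contraction gives any dilation, with $u$ reversed. Dilation by 1 thus lets us correct the sign at the end.

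*Shifts.* The same formula, followed by a dilation, shifts the depth up by $C$. For $C\ge1$, equation (4) with $t=-2\rho/C$ reverses $u$ and gives depth $(2\rho/C)(z-C)$ when $z>C$. After a dilation this is a shift down by $C$. Any shift is a shift up followed by such a shift down. So we have all increasing affine maps with polynomially bounded data, wherever the input and output are at least $1/\mathrm{poly}(N)$.

*The hinge.* Shift up by $C$, and apply (5) with knot $y+C$ and coefficient $\lambda\kappa/p$. The new depth is $\ell+(\lambda/p)(f(z)-f(y))$. Here $\ell\ge\mu C/\eta$, $\lambda\le(1+2\rho)/\eta$ and $f(y)\le2N^2$. For a large $C=\mathrm{poly}(N)$, this depth is at least 1 whenever $f(z)\ge1$. An affine map turns it into $f(z)$. ∎

**Lemma 2.** *Let $2\le z_0<\dots<z_J\le N$ with $J\le N$, and let $t_1,\dots,t_J\in[2,N]$. There is a noiseless block that takes the chain from rest at $(\rho+z)u$ to rest at $(\rho+t_j)u+O(1/\Gamma)$, whenever $z_{j-1}+1/N\le z\le z_j-1/N$.*

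*Proof.* Shift the depth up by $N$, and put $y_j=z_{j-1}+N$. Run rounds $j=J,\dots,1$. Round $j$ applies two maps from Lemma 1:

$$z\mapsto\min(z,y_j),\qquad\text{then}\qquad z\mapsto z-2N(y_j-t_j)\big(z-y_j+\tfrac1{2N}\big)_+ .$$

Together they send every $z\ge y_j$ to $t_j$, and each fixes every $z\le y_j-1/(2N)$.

A point from the $j$th interval is therefore fixed until round $j$. It then moves to $t_j\le N$, which lies below all the knots, and it is fixed afterwards. Each map adds an error $O(1/\Gamma)$. Outside round $j$ the maps equal the identity near the trajectory, so errors are amplified only once, by a factor $O(1)$. ∎

### A.3 Instructions

The chain *holds* $(j,u)$, with label $j\in\{1,2,\dots\}$ and $|u|=1$, if it is at rest at $(\rho+z)u$ with $|z-(j+2)|\le1/4$.

An *instruction* on $S\le N$ labels consists of a resolution $h\in[1/N,1]$ and, for each label $j$, the following data:

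- a radius $s_j\in[0,\rho-1]$;
- coefficients $a_j,b_j,c_j\in[1/N,N]$;
- a map $\psi_j$ from the nonnegative integers to $\{1,\dots,S\}$.

**Lemma 3.** *For every instruction there is a block with the following property. Suppose that the chain holds $(j,u)$. There is a pair $(g,\xi)$, independent of the past and distributed as $(g_k,\xi_k)$, such that with*

$$Y=a_ju-b_j\,g(s_ju)+c_j\xi,$$

*the chain ends holding $\big(\psi_j(\lfloor|Y|/h\rfloor),u'\big)$ with $\big|u'-Y/|Y|\big|\le1/N$, except with probability $1/N$. Outside this exceptional event, all iterates are $O(\Gamma)$.*

*Proof.* First reverse the direction, using Lemma 1. Then run rounds $j=1,\dots,S$, with labels $1,\dots,2S$. Round $j$ will turn label $j$ into $S+\psi_j(\lfloor|Y|/h\rfloor)$ and direction $-u$ into $Y/|Y|$. It will preserve every other label, together with its direction. A final use of Lemma 2 subtracts $S$ from the label.

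Each round has one noisy iteration. Let $(g,\xi)$ be the randomness of that iteration in the round belonging to the chain's initial label. This label is determined by the past, so $(g,\xi)$ has the stated law.

*The good event.* All $S$ noise vectors have norm at most $N^2$, except with probability $Sd/N^4\le1/(2N)$. In that case $|Y|\le3N^3$.

Given $g$, the density of $|Y|$ is at most $d/c_j\le N^2$. To see this, integrate the Gaussian density over a sphere, and use $1\le\sum_i|\mathbf n_i|$ for the unit normal $\mathbf n$. A line parallel to an axis meets the sphere at most twice, so each of the $d$ terms is at most $2/(c_j\sqrt{2\pi})$.

Put $\tau=1/(20N^7)$. A union bound over at most $5N^4$ multiples of $h$ shows that $\mathrm{dist}(|Y|,h\mathbb Z)\ge\tau$, except with a further probability $1/(2N)$. We work on these events. In particular $|Y|\ge\tau$.

*The parameters of round $j$.* Drop the subscript $j$ from $s,a,b,c$. Choose $A\ge2$, of size $\mathrm{poly}(N)$, so that

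$$\Lambda:=\frac{s+\mu(\rho+A)}{\eta}\ \ge\ \frac{2N(\rho+2)}{\tau}.$$

This is possible because $\mu>0$. Set

$$\omega=1+\frac{s+\rho}{A},\qquad\alpha=\frac{\eta\Lambda b}{a},\qquad\sigma=\frac{\eta\Lambda c}{a}.$$

By Lemma 2, send label $j$ to depth $A$, and each label $i\ne j$ to depth $(2\rho+\eta i/\alpha)/(\omega-1)\ge A$. Then make one move. Its first iteration has stepsize $\omega/\Gamma$ and no noise. Its second has stepsize $\alpha$ and noise $\sigma$. The first iteration takes $-(\rho+z)u$ to $((\omega-1)z-\rho)u+O(1/\Gamma)$.

*Label $j$.* The first iteration lands at $su+O(1/\Gamma)$, where $P=0$. The first impulse is $(s+\rho+A)u+O(1/\Gamma)$. By (3) and the Lipschitz property of $g$, the move ends at

$$\Lambda u-\frac{\alpha}{\eta}\,g(su)+\frac{\sigma}{\eta}\,\xi+O(1/\Gamma)=\frac{\Lambda}{a}\,Y+O(1/\Gamma).$$

*A label $i\ne j$.* Write its direction as $-u$. The first iteration lands at $(\rho+\eta i/\alpha)u+O(1/\Gamma)$, outside the ball. The second impulse is $-\eta\Gamma i\,u+O(1)$, so the move ends at $-\Gamma i\,u+O(1)$.

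*Restoring the labels.* Let $H=4N^4\Lambda$. Apply the map $z\mapsto z-(1-\Gamma^{-1/2})(z-H)_+$ twice, using Lemma 1. A chain that had label $j$ lies below the knot and moves by only $O(1/\Gamma)$. A chain with label $i\ne j$ goes first to $-\sqrt\Gamma\,i\,u+O(1)$, and then to

$$-(\rho+H+i)u+O(\Gamma^{-1/2}).$$

Now apply Lemma 2. As endpoints use the depths corresponding to $|Y|=\tau/2,h,2h,\dots$, up to the first multiple of $h$ above $3N^3$, together with the depths $H+i\pm\frac12$. On the good event the chain is at distance at least $1/4$ from all of them. So we can assign the required labels.

Each round adds $O(\Gamma^{-1/2})$ to the error in the direction. This error is amplified only in the chain's own round, by a factor $O(1)$. For large $\Gamma$ it changes $Y$ by less than $\tau/4$, which leaves $\lfloor|Y|/h\rfloor$ and the margins intact. The final error in the direction is below $1/N$. ∎

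## B Proof of Theorem 1

We choose a large integer $m=\mathrm{poly}(B)$, then $N=\mathrm{poly}(m)\ge m^4$, and finally $\Gamma=\mathrm{poly}(N)$. In this appendix $O(\cdot)$ hides a factor $\mathrm{poly}(B)$ that does not depend on $m$.

All instructions have resolution $h=m^{-4}$. A label contains a memory state, a radius $s\in h\mathbb Z\cap[0,B]$, and an integer accumulator in $[0,2m^5]$. So there are $\mathrm{poly}(m)$ labels. Values that fall out of range are mapped to an arbitrary label.

We couple (1) with the feedback sampler so that, after $t$ simulated steps,

$$\text{the chain holds memory } q_t,\text{ radius } s\text{ and direction } u,\qquad |su-x_t|=O(1/m). \tag{6}$$

The constant will not depend on $t$. If a step below fails, or if $|x_t|>B$, the two processes continue independently.

**Launch.** Make a move whose first iteration has $\alpha=1$ and $\sigma=\eta m$, and whose second is idle. It ends at $m\xi+O(1)$. The depth lies in $[3,m^2]$ except with probability $O(1/m)$. Lemma 2, with a single interval, sets the memory to $q_0$ and the radius to $0$. This gives (6) for $t=0$.

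Now assume (6) at time $t-1$, and write $q=q_{t-1}$.

**The Langevin step.** Use the instruction

$$Y=(a_qs+1/m)\,u-(b_q+1/m)\,g(su)+c_q\xi .$$

Give the feedback sampler the same $g$. Given $g$ and the past, $Y$ and $x_t$ are Gaussian with covariance $c_q^2I$, and their means differ by $O(1/m)$. A maximal coupling makes $Y=x_t$ except with probability $O(1/m)$.

Record the new radius $s=h\lfloor|Y|/h\rfloor$, reset the accumulator, and let $u$ be the new direction. Then $|su-x_t|\le h+B/N$. Thus position errors do not accumulate over $t$.

**Measuring the potential.** Let $u_1=u$. For $i=1,\dots,m$, use the instruction

$$Y_i=u_i-m^{-2}\,g^{(i)}\big(\tfrac{is}{m}u_i\big)+m^{-4}\xi^{(i)}.$$

Add $\lfloor|Y_i|/h\rfloor$ to the accumulator, and call the new direction $u_{i+1}$.

Except with probability $O(1/m)$, all $|\xi^{(i)}|\le m$. Then $|u_{i+1}-u_i|=O(m^{-2})$, so $u_i=u+O(1/m)$. Expanding the norm gives

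$$m^2\big(1-h\lfloor|Y_i|/h\rfloor\big)=u\cdot g^{(i)}\big(\tfrac{is}{m}u\big)+O(1/m).$$

Let $\widehat W$ be $s/m$ times the sum of the left-hand sides. It is a function of the label. Conditionally on the past at the start of the measurement, the $g^{(i)}$ are independent with mean $\nabla U$. So, up to $O(1/m)$, $\widehat W$ is a Riemann sum for $\int_0^su\cdot\nabla U(ru)\,dr$ plus a centered variable of variance $O(1/m)$. By Chebyshev's inequality,

$$\widehat W=U(x_t)-U(0)+O(m^{-1/3})$$

except with probability $O(m^{-1/3})$.

**Updating the memory.** With $u'=u_{m+1}$, use the instruction $Y=u'-m^{-4}g(0)+m^{-2}\xi$. Except with probability $O(1/m)$ we have $|\xi|^2\le m$, and then

$$m^2\big(h\lfloor|Y|/h\rfloor-1\big)=u'\cdot\xi+O(1/m).$$

Here $u'\cdot\xi$ is standard normal. Partition the line into at most $B$ intervals whose Gaussian masses are the probabilities $F(q,s,\widehat W)$. Let the new memory state be the one whose interval contains the left-hand side.

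The conditional law of this state is within $O(1/m)$ of $F(q,s,\widehat W)$. Since $F$ is Lipschitz, it is within $O(m^{-1/3})$ of the law of $q_t$ in (2). Couple the two maximally. The direction has moved by $O(1/m)$ since the Langevin step, so (6) holds at time $t$.

**Sampling.** After step $n$, use Lemma 2 to send a label with radius $s$ to depth $2(\rho-s)\ge2$. Then make the wall move (4) with $t=-1/2$. The chain comes to rest at $su+O(1/m)=x_n+O(1/m)$, inside the ball.

Finish with a move whose first iteration has $\alpha=1/m$ and noise $\sigma\xi$, and whose second is idle. The endpoint is exactly affine in $\xi$. Choose $\sigma$ so that the coefficient of $\xi$ is $m^{-1/2}$. Then

$$\theta_K=x_n+\Delta+m^{-1/2}\xi,\qquad\Delta=O(1/m),$$

where $\xi$ is independent of $(x_n,\Delta)$.

Removing $\Delta$ changes the law by $O(m^{-1/2})$ in total variation. Removing $m^{-1/2}\xi$ then changes it by $O(1/m)$, because $x_n$ is conditionally Gaussian with variance at least $B^{-2}$ in each coordinate.

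**Total error.** There are $n(m+2)$ instructions, and each fails with probability at most $1/N$. All the errors together are at most $\varepsilon+O(m^{-1/3})$, which is at most $2\varepsilon$ for a large $m=\mathrm{poly}(B)$. The same bound covers the event $|\theta_K|>\rho$. This proves both assertions. The length and the entries of the schedule are $\mathrm{poly}(B)$.

Finally, whenever a cycle starts at rest in the ball, couple its output with a fresh copy of $x_n$. Except with probability $4\varepsilon$, the two agree and the next cycle also starts at rest in the ball. A union bound over $M$ cycles completes the proof. ∎

## C Proofs of Theorems 2 and 3

By Theorem 1, it suffices to construct a feedback sampler that stays in the ball of radius $B$ with probability $1-\varepsilon$, and whose output is within $4\varepsilon$ of $\Pi$.

### C.1 Rejection sampling with an unknown constant

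Suppose that we have a known integer $C$, an unknown $y_*\in[-C,0]$, and a law $\Pi'$ within $\varepsilon$ of $\Pi$. For each integer $y\in[-C,0]$, let $\nu_y$ be a proposal law. Let $A_y(x)\in[0,1]$ be an acceptance probability, given by a known Lipschitz function of $(|x|,\,U(x)-U(0))$. Assume that, for a known $p>0$,

$$A_y\,\nu_y\propto\Pi'\quad\text{for all }y\le y_*,\qquad\qquad\int A_y\,d\nu_y\ge p\quad\text{for }y=\lfloor y_*\rfloor. \tag{7}$$

Go through the values of $y$ in increasing order, and make $\lceil p^{-1}\log(1/\varepsilon)\rceil$ independent trials with each. Keep the first accepted point. With probability at least $1-\varepsilon$ it is accepted at some $y\le y_*$. In that case it has law $\Pi'$, independently of the time of acceptance.

Let $n_0$ be the total number of trials. If each proposal with $y\le y_*$ is only within $\delta=\varepsilon/(2n_0)$ of $\nu_y$, the error grows by at most $\varepsilon$.

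This procedure is a feedback sampler. Its memory holds a clock, an acceptance flag and the memory used by the current proposal. Each trial begins with a step having $a=b=0$. After acceptance we use $(a,b,c)=(1,0,1/B)$, which adds noise of expected norm at most $\sqrt{nd}/B$ in total.

This noise is harmless. Smoothness gives $U(x-z/2)+U(x+z/2)\le2U(x)+L|z|^2/4$. So the Hellinger affinity between $\Pi$ and its translate by $z$ is at least $e^{-L|z|^2/8}$, and their total variation distance is at most $\sqrt L|z|/2$. For $B\ge\sqrt{Lnd}/\varepsilon$, the output is therefore within $4\varepsilon$ of $\Pi$.

### C.2 Proof of Theorem 2

Let $y_*=\inf U-U(0)$ and $Z=\int e^{U(0)-U}$. The quadratic upper bound on $U$ around any point gives the first inequality below. The assumption $\Pi(|x|\le R)\ge1/2$ gives the second:

$$e^{-y_*}(2\pi/L)^{d/2}\le Z\le2(2R)^de^{2LR^2}.$$

Hence $y_*\in[-C,0]$ with $C=\mathrm{poly}(d,L,R)$. Take

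$$\nu_y=\mathcal N\Big(0,\frac{R^2}{d}I\Big),\qquad A_y(x)=\min\Big\{1,\ \exp\Big(y-U(x)+U(0)-\frac{d}{2R^2}(R^2-|x|^2)_+\Big)\Big\}.$$

The function $A_y$ is $(1+d)$-Lipschitz in the two observed quantities. For $y\le y_*$ the exponential is at most 1, and $A_y\nu_y$ has density

$$\Big(\frac{d}{2\pi eR^2}\Big)^{d/2}\exp\Big(y-U(x)+U(0)-\frac{d}{2R^2}(|x|^2-R^2)_+\Big).$$

Its normalization $\Pi'$ does not depend on $y$ and dominates $\Pi$ on the ball of radius $R$. So $\mathrm{TV}(\Pi',\Pi)\le\varepsilon$. For $y=\lfloor y_*\rfloor$ its mass is at least

$$\Big(\frac{d}{2\pi eR^2}\Big)^{d/2}e^{y}\,\frac Z2\ \ge\ \frac1{2e}\Big(\frac{d}{eLR^2}\Big)^{d/2}=:p .$$

This verifies (7). Each proposal is a single Gaussian step. By Markov's inequality, a size $B=\mathrm{poly}(d,L,R,1/\varepsilon,1/p)$ also keeps the sampler in the ball of radius $B$ with probability $1-\varepsilon$. ∎

### C.3 Proof of Theorem 3

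The proposal is an integrated tempering distribution (Gao, 2008). Its analysis follows the decomposition idea of Ge et al. (2018). In this proof, "polynomial" means $\mathrm{poly}(d,L,1/\varepsilon)$.

Let $f_i(x)=\frac12(x-z_i)^\top\Sigma^{-1}(x-z_i)$ and $V=-\log\sum_iw_ie^{-f_i}$. Then $U-U(0)=V+y_*$, where $y_*=-V(0)\in[-L^3,0]$. For $0<\beta\le1$, Jensen's inequality and $w_i\ge1/L$ give

$$\sum_iw_ie^{-\beta f_i}\ \le\ e^{-\beta V}\ \le\ \max_ie^{-\beta f_i}\ \le\ L\sum_iw_ie^{-\beta f_i}. \tag{8}$$

Let $\beta_j=(1+1/d)^{j-J}$ for $j=0,\dots,J$, where $J$ is the least integer with $\beta_0\le1/(4L^3)$. Then $\beta_0\ge1/(8L^3)$, and $J$ is polynomial. Writing $t=U(x)-U(0)-y$, define

$$G(t)=\sum_{j=0}^J\beta_j^{d/2}e^{-\beta_jt},\qquad\nu_y(x)\propto G(t),\qquad A_y(x)=e^{-t}/G(t).$$

The function $\bar\beta=-G'/G$ is a weighted mean of the $\beta_j$, and $-\bar\beta'$ is their weighted variance. It follows that both $\bar\beta$ and $A_y$ take values in $[0,1]$ and are 1-Lipschitz in $t$.

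Clearly $A_y\nu_y\propto\Pi$. Put $D=y_*-y$, so that $t=V+D$. For $0\le D\le1$, (8) shows that the acceptance probability is at least $1/(eL(J+1))$. So (7) holds, and $1/\delta$ is polynomial. It remains to sample $\nu_y$ to accuracy $\delta$ when $D\ge0$.

**A Poincaré inequality.** Let $\nu_{ij}=\mathcal N(z_i,\Sigma/\beta_j)$. By (8), the density of $\nu_y$ is within a factor $L$ of that of

$$\bar\nu=\sum_{i,j}w_i\lambda_j\,\nu_{ij},\qquad\lambda_j\propto e^{-\beta_jD},\quad\sum_j\lambda_j=1.$$

The $\lambda_j$ are nonincreasing. Each $\nu_{ij}$ has Poincaré constant at most $8L^4$.

The Gaussian relative entropy formula gives $\mathrm{KL}(\nu_{i,j-1}\|\nu_{ij})\le1/(4d)$ and $\mathrm{KL}(\nu_{i0}\|\nu_{10})\le2\beta_0L^3\le1/2$. By Pinsker's inequality, each of these pairs has total variation at most $1/2$. For such a pair $\nu,\nu'$, integration against $\min(\nu,\nu')$ gives

$$(\mathbb E_\nu\varphi-\mathbb E_{\nu'}\varphi)^2\le4\,(\mathrm{Var}_\nu\varphi+\mathrm{Var}_{\nu'}\varphi).$$

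Consider the path $(i,j),(i,j-1),\dots,(i,0),(1,0)$, omitting the last step if $i=1$. It has at most $J+1$ edges, and each of its vertices has weight at least $w_i\lambda_j/L$. By Cauchy–Schwarz,

$$w_i\lambda_j\,\mathbb E_{\nu_{ij}}(\varphi-\mathbb E_{\nu_{10}}\varphi)^2\le9(J+1)L\sum_{i',j'}w_{i'}\lambda_{j'}\mathrm{Var}_{\nu_{i'j'}}\varphi\le72(J+1)L^5\,\mathbb E_{\bar\nu}|\nabla\varphi|^2 .$$

There are at most $L(J+1)$ pairs $(i,j)$. Summing over them shows that $\bar\nu$ has a polynomial Poincaré constant. By comparison of densities, so does $\nu_y$.

**The diffusion.** The Langevin diffusion for $\nu_y$ is

$$dX=-\bar\beta\big(U(X)-U(0)-y\big)\,\nabla U(X)\,ds+\sqrt2\,dW .$$

Start it from $\mathcal N(0,I)$. We have $\nu_y\ge\nu_{10}/(L^2(J+1))$ and $4I\preceq\Sigma/\beta_0\preceq8L^4I$. So the initial density ratio to $\nu_y$ is at most $L^2(J+1)(8L^4)^{d/2}e^{L^2/4}$. A Poincaré inequality gives exponential decay of the $\chi^2$ divergence. Hence $X_{s_0}$ is within $\delta/4$ of $\nu_y$ at a polynomial time $s_0$.

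Also $x\cdot\nabla U(x)\ge|x|^2/L-L^2|x|\ge-L^5/4$. Therefore $|X_s|^2-(L^5+2d)s$ is a supermartingale. By the maximal inequality, $X$ stays in a ball of polynomial radius up to time $s_0$, except with probability $\delta/4$. This last statement holds for every $y$, as does the next step.

**Discretization.** Use the step

$$x'=x-h\,\iota\,g(x)+\sqrt{2h}\,\xi,$$

where $\iota$ is a Bernoulli variable with mean $\bar\beta(U(x)-U(0)-y)$. This is a step of a feedback sampler, with $\iota$ drawn in the preceding memory update. Its drift estimate is unbiased.

For the analysis, evaluate the drift and its estimate at the projection of $x$ onto the ball just found. Both are then polynomially bounded, and the drift has a polynomial Lipschitz constant. Let $O(\cdot)$ hide polynomial factors independent of $h$. By Girsanov's theorem, the exact-drift Euler chain and the diffusion on the time grid have relative entropy $O(h)$, as in Dalalyan (2017).

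The Gaussian noise masks the error in the drift estimate (compare Das et al., 2023). Let $\zeta,\zeta'$ be independent copies of this bounded, centered error. The $\chi^2$ divergence of one stochastic step from the exact-drift step is

$$\mathbb E\,e^{h\,\zeta\cdot\zeta'/2}-1=O(h^2).$$

By the chain rule, $s_0/h$ steps contribute relative entropy $O(h)$.

So the laws of the projected-drift chain and diffusion on the grid are within $O(\sqrt h)\le\delta/4$ in total variation, for a polynomial $1/h$. The projection has no effect on paths that stay in the ball. Thus, for every $y$, the proposal stays in the ball except with probability $\delta$. For $y\le y_*$, its endpoint is within $\delta$ of $\nu_y$. Section C.1 now gives the required feedback sampler of polynomial size. ∎

## D Proof of Theorem 4

We prove analogues of Lemmas 2 and 3. Assume $1/N\le\gamma\le N$. Now $\Gamma$ is just a sufficiently large $\mathrm{poly}(N)$, and $O(\cdot)$ is as in Appendix A.

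All impulses below are at most $\exp(\mathrm{poly}(\Gamma))$. We lengthen the idle part of each move to $\mathrm{poly}(\Gamma)$ iterations, so that it ends with $|v|\le\Gamma^{-4}$. After the launch, (3) then holds with error $O(\Gamma^{-4})$.

A *cubic move* with parameter $\omega$ has one noiseless iteration of stepsize $\eta\omega/\gamma$. It acts by

$$\theta\mapsto(1-\omega|\theta|^2)\,\theta+O\big(\omega(1+|\theta|)+\Gamma^{-4}\big).$$

**Lemma 4.** *Let $\sqrt\Gamma\le y_0<\dots<y_J\le\Gamma^N$ with $J\le N$, let $t_1,\dots,t_J\in[0,\Gamma^N]$, and fix a sign. There is a block of length $\mathrm{poly}(\Gamma)$ that takes the chain from $ru$ to $\pm t_ju'+O(1/\Gamma)$, for a unit vector $u'=u+O(1/\Gamma)$, whenever $y_{j-1}e^{1/N}\le r\le y_je^{-1/N}$.*

*Proof.* We first separate the intervals. For $|\theta|\ge\sqrt\Gamma$, a cubic move with $\omega=1$ gives $-|\theta|^2\theta$ with relative error $O(|\theta|^{-2})$. Make $k$ such moves, where $\Gamma\le3^k\le9\Gamma$ and the parity of $k$ gives the chosen sign. The relative errors sum to $O(1/\Gamma)$. With $R_j=y_j^{3^k}$ and $E=3^k/(2N)$, the radius is now in $[R_{j-1}e^E,\,R_je^{-E}]$.

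Next run rounds $j=J,\dots,1$. In round $j$, put $r_i=(2/3)^iR_j$, and let $i_*$ be the first index with $r_{i_*}\le R_{j-1}$. Make cubic moves with $\omega=1/(3r_i^2)$ for $i<i_*$, and then one with $\omega=(r_{i_*}-t_j)/r_{i_*}^3$. There are at most $\Gamma^2$ moves in all.

Before the chain's own round, each move changes its radius by a factor $1-O(e^{-2E})$, up to an error $O(\Gamma^{-4})$. So it enters that round with a radius $\tilde r\in[R_{j-1}e^{E/2},R_j]$.

Ignoring errors, $x_i=|\theta|/r_i$ then follows the Newton–Schulz iteration $x\mapsto x(3-x^2)/2$ on $(0,1]$. The quantity $e_i=x_i^{-2}-1$ satisfies

$$e_{i+1}=e_i\,\frac{(1-x_i^2)(4-x_i^2)}{(3-x_i^2)^2}\le\min\big(\tfrac49e_i,\ e_i^2\big).$$

Hence $e_i\le(r_i/\tilde r)^2$. When $r_i$ first falls below $\tilde r/2$, we have $e_i\le1/4$, and at least $E$ moves remain. So $e_{i_*}\le4^{-2^E}$. Since $r_{i_*}\le\Gamma^{9N\Gamma}$, the radius is now within $\Gamma^{-2}$ of $r_{i_*}$.

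The $i$th ideal map is 1-Lipschitz on the ball of radius $\sqrt2\,r_i$, so the errors $O(\Gamma^{-4})$ simply add up. The last map of the round sends $r_{i_*}$ to $t_j$, and is 3-Lipschitz near that radius. Each later move displaces the chain by $O(\Gamma^{-4})$, because $R_0\ge\Gamma^{\Gamma/2}$. ∎

**Instructions.** Hold label $j$ at a radius within a factor 2 of $\Gamma^j$. Follow the proof of Lemma 3, with the same good event and with Lemma 4 for all relabelings and reversals. Round $j$ changes as follows.

Send label $j$ to radius $\Gamma$, and each label $i\ne j$ to radius $\Gamma^{i+1}$. Put $\Lambda=(s+\mu\Gamma)/\eta$ and $\bar a=a+\gamma bs^3$. Make a move whose first iteration has stepsize $(\Gamma+s)/(\gamma\Gamma^3)$ and no noise. Its second iteration has $\alpha=\eta\Lambda b/\bar a$ and $\sigma=\eta\Lambda c/\bar a$.

From $-\Gamma u$, the first iteration lands at $su+O(1/\Gamma)$. By (3), the move ends at

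$$\frac{\Lambda}{\bar a}\Big(\bar au-b\big(g(su)+\gamma s^3u\big)+c\xi+O(1/\Gamma)\Big)=\frac{\Lambda}{\bar a}\big(Y+O(1/\Gamma)\big).$$

From $-\Gamma^{i+1}u$, the first iteration lands at $\Gamma^{3i+1}(u+O(1/\Gamma))$, and the move ends at

$$-(\alpha\gamma/\eta)\,\Gamma^{9i+3}\big(u+O(1/\Gamma)\big).$$

Up to factors $\mathrm{poly}(N)$, these final radii are $\Gamma$ and $\Gamma^{9i+4}$, so they are well separated. On the good event, $|Y|$ has relative distance at least $1/\mathrm{poly}(N)$ from $h\mathbb Z$. Lemma 4 therefore assigns the required labels, and the errors in the direction are controlled as before. This proves Lemma 3 for the quartic penalty, with a block of length $\mathrm{poly}(\Gamma)$ and iterates at most $\exp(\mathrm{poly}(\Gamma))$.

**Conclusion.** In Appendix B, launch with $\sigma=\eta\Gamma$. The radius then lies in $[3\sqrt\Gamma,\Gamma^2/3]$ except with probability $O(\Gamma^{-1/2})$, and Lemma 4 sets the initial label. To return to the ball, use Lemma 4 with the recorded radii $s$ as targets. The rest of Appendix B is unchanged. Appendix C does not involve $\Phi$, so Theorems 2 and 3 follow as before. ∎
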